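\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Tm}{T_{\mathrm m}}
\newcommand{\Tw}{T_{\mathrm w}}
\newcommand{\Rm}{R_{\mathrm m}}
\newcommand{\Rw}{R_{\mathrm w}}
\newcommand{\amw}{\alpha_{\mathrm{mw}}}
\newcommand{\awa}{\alpha_{\mathrm{wa}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{On the determination of a pipe wall, along its length and through its depth, from the inlet--outlet thermal response for variable plug flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Plug flow through a pipe whose wall varies both axially and radially is considered, with axial conduction neglected. At constant flow rate the outlet temperature depends only on an axial average of the wall dynamics. It is proved that one change of the flow rate removes this ambiguity. The velocity is held constant for more than one residence time and then leaves this value with finite order, for example by a step or a ramp. The heat transfer coefficients are independent of the velocity, and the wall is piecewise Lipschitz in the axial direction. Then the map from inlet to outlet temperature signals, for this one flow and on a finite time interval, determines the entire thermal memory kernel of the wall along the pipe. For a layered wall it determines both heat transfer coefficients and the thickness, conductivity and heat capacity of every layer as functions of the axial position. No smallness assumption is made. For a radially lumped wall the three exchange coefficients are determined by an arbitrary departure from the constant velocity, also for known heat transfer laws that grow sublinearly with the velocity.
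\end{abstract}

\begin{keyword}
variable pipe flow \sep inverse problem \sep memory kernel \sep distributed parameter system
\end{keyword}
\end{frontmatter}

\begin{center}\small
\begin{tabular}{|ll|ll|}\hline
\multicolumn{4}{|l|}{\textbf{Nomenclature}}\\
$t,z,r$ & time, axial and radial coordinate & $l$ & pipe length\\
$\Tm,\Tw$ & medium and wall temperature & $\Rm,\Rw$ & inner and outer radius\\
$v,\ w$ & velocity and its reciprocal & $\lambda$ & conductivity\\
$\xi,\eta$ & labels of fluid portions & $c$ & volumetric heat capacity\\
$a,\ g$ & exchange rate, memory kernel & $\amw,\awa$ & heat transfer coefficients\\ \hline
\end{tabular}
\end{center}

\section{Introduction}

Heat storage in the wall shapes the temperature transients of district heating lines and other long pipes \cite{Heijde,Meibodi}. Wurm, Bachler and Woittennek \cite{WBW} start from a transport equation for the medium and a radial heat equation for the wall. After lumping the wall they show that, also for variable flow, the pipe is a transport delay followed by a filter. They call this the delay-partial-differential equation (DPDE)-model and propose it as a basis for identifying heat transfer coefficients from boundary measurements. Their coefficients are constant along the pipe. However, deposits, corrosion and wet insulation are local, and some of them lie deep inside the wall. This raises the question of how much of a wall two temperature sensors at the ends of the pipe can determine.

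Several neighbouring problems have been studied. A single one-dimensional heat path is determined by its impedance, up to a change of coordinate. This is Krein's theorem on strings \cite{KW}, which corresponds to the structure function method of thermal testing \cite{Szekely}. It requires a measurement at the cross section in question. Fouling in district heating substations is detected from operating data in \cite{Guelpa}. Space-dependent coefficients of a transport model with fractional memory are fitted numerically in \cite{Maryshev}, and coefficients of first-order equations without memory are treated by Carleman estimates in \cite{Floridia}. Memory kernels depending on both space and time are recovered from finitely many sensors in \cite{PaisJanno}, for degenerate kernels, that is, finite sums of products. A kernel without this restriction is recovered in \cite{Janno} for a three-dimensional hyperbolic equation, from a Dirichlet-to-Neumann operator. No result seems to be available that recovers such a kernel from one scalar inlet and one scalar outlet of a plug flow. At constant flow rate this is in fact impossible.

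The present paper shows that it becomes possible when the flow rate changes. Under the assumptions of Section~\ref{sec:models}, the response operator for one flow change of finite order determines the memory kernel of a piecewise Lipschitz wall as a function of position and time (Theorem~\ref{thm:main}). Hence it determines every layer of a layered wall (Corollary~\ref{cor:layers}). For the lumped wall of \cite{WBW}, with measurable coefficients, any departure from an initially constant flow suffices (Theorem~\ref{thm:lumped}).

The evaluation of the model along characteristics is taken from \cite{WBW}, and the use of displaced volume as time is classical \cite{Niemi}. Two pipes are compared by a transformation operator in the spirit of Gelfand and Levitan \cite{GL}. Exponential weights are used as in the Bukhgeim--Klibanov method \cite{BK}, and a logarithmic loss is absorbed much as in Yudovich's uniqueness proof \cite{Yudovich}. The new step is a difference inequality which links the wall at the two positions occupied by two fluid portions at the instant of the flow change.

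Section~\ref{sec:models} describes the models and the data. Section~\ref{sec:dpde} treats constant flow, states the theorems and settles the lumped wall. The main theorem is proved in Section~\ref{sec:proof} and translated into physical parameters in Section~\ref{sec:phys}.

\section{Pipe Models}\label{sec:models}

It is assumed that (i) the medium is incompressible and moves as a plug, (ii) there is no axial conduction, and (iii) the length $l$, the constant inner radius $\Rm$ and the volumetric heat capacity $c_{\mathrm m}$ of the medium are known. Except in Section~\ref{sec:lumpedmodel}, (iv) the heat transfer coefficients do not depend on the velocity.

All temperatures are deviations from a reference run with the same flow, initial state and ambient temperature. By linearity, the initial and ambient temperatures are then zero.

\subsection{Radially resolved wall}

With $a(z)=2\amw(z)/(c_{\mathrm m}\Rm)$ the equations are
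\begin{subequations}\label{eq:full}
\begin{align}
\partial_t\Tm+v(t)\partial_z\Tm&=a(z)\bigl(\Tw|_{r=\Rm}-\Tm\bigr),\\
c(r,z)\,\partial_t\Tw&=r^{-1}\partial_r\bigl(r\lambda(r,z)\partial_r\Tw\bigr),&&\Rm<r<\Rw(z),\\
\lambda\partial_r\Tw&=\amw(z)(\Tw-\Tm),&&r=\Rm,\\
\lambda\partial_r\Tw&=-\awa(z)\Tw,&&r=\Rw(z).
\end{align}
\end{subequations}
A function of $z$ is called \emph{piecewise Lipschitz} if it is Lipschitz on each of the open intervals of some finite partition of $[0,l]$. The partition need not be known.

The wall is called \emph{regular} if there are Lipschitz parametrizations $r_z\colon[0,1]\to[\Rm,\Rw(z)]$ such that
\[
r_z',\quad c(r_z,z),\quad\lambda(r_z,z),\quad\amw(z),\quad\awa(z)
\]
lie between two positive constants and are piecewise Lipschitz in $z$, the first three with values in $L^\infty(0,1)$. No radial smoothness is required. The wall is \emph{layered} if $c(\cdot,z)$ and $\lambda(\cdot,z)$ are step functions for every $z$. Piecewise affine $r_z$ show that layers with piecewise Lipschitz radii and material constants are covered, provided their thicknesses are bounded below. The number of layers may differ between sections.

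\subsection{Overall one-dimensional model}

Elimination of the wall temperature gives
\begin{equation}\label{eq:memory}
\partial_t\Tm+v(t)\partial_z\Tm=-a(z)\Tm+\int_{-t_0}^t g(z,t-t')\,\Tm(z,t')\dd t',
\end{equation}
where $-t_0$ is the initial time. Let $\Sigma=\{\tau\ne0:|\arg\tau|<\pi/4\}$. A pair $(a,g)$ is called an \emph{admissible wall} if each $g(z,\cdot)$ is holomorphic in $\Sigma$, and $z\mapsto(a(z),g(z,\cdot))$ is bounded and piecewise Lipschitz in the norm
\begin{equation}\label{eq:wallnorm}
|a|+\sup_{\tau\in\Sigma}|\tau|^{1/2}|g(\tau)|.
\end{equation}
Every regular wall is admissible, as shown in \ref{app}. By Vitali's theorem, $(\partial_za,\partial_zg)$ exists for almost every $z$, locally uniformly in $\tau$, and is bounded in the norm \eqref{eq:wallnorm}.

\subsection{Lumped wall}\label{sec:lumpedmodel}

The one-dimensional model of \cite{WBW}, with coefficients that may now depend on $z$, reads
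\begin{equation}\label{eq:lumped}
\begin{aligned}
\partial_t\Tm+v\,\partial_z\Tm&=\chi(v)h_1(z)(\Tw-\Tm),\\
\partial_t\Tw&=\chi(v)h_2(z)(\Tm-\Tw)-h_3(z)\Tw .
\end{aligned}
\end{equation}
Here $h_1,h_2>0$ and $h_3\ge0$ are bounded and measurable. The heat transfer law $\chi$ is known, positive and continuous, and $\chi(v)/v$ is strictly decreasing. Examples are $\chi=1$, $\chi=v^{0.8}$ and the affine law of \cite{WBW} with positive intercept and nonnegative slope.

\subsection{Flow and measurements}

The velocity is known and measurable, lies between two positive constants, and equals $v_0$ for $t<0$. It \emph{changes at $t=0$} if there is no interval $(0,t)$ on which $v=v_0$ almost everywhere. The change has \emph{finite order} $m\in\{0,1,2,\dots\}$ if $v$ agrees, on some interval $(0,t)$, with a function in $C^{m+2}[0,t]$, and
\[
\lim_{t\downarrow0}t^{-m}\bigl(v(t)-v_0\bigr)\quad\text{exists and is not zero.}
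\]
Steps have order $0$ and ramps have order $1$. Every change that is analytic up to $t=0$ has finite order. The later course of $v$ is arbitrary.

Fix $t_0>l/v_0$ and define $t_1$ by $\int_0^{t_1}v\dd t=l$. The \emph{response operator} is
\[
\Lambda_v\colon\ \Tm(0,\cdot)|_{(-t_0,0)}\longmapsto\Tm(l,\cdot)|_{(-t_0,t_1)},
\]
acting on bounded inlet signals. Thus the outlet is recorded until the fluid present at $t=0$ has left the pipe. Knowing $\Lambda_v$ amounts to knowing the responses to inlet steps with all switching times in $(-t_0,0)$, always with the same flow.

\section{Identifiability from the DPDE-Model}\label{sec:dpde}

The unit of time is chosen so that $v_0=1$. Let $\theta$ be the inverse of $t\mapsto\int_0^tv$ and put $w=\theta'=1/(v\circ\theta)$. Then $w=1$ on $(-\infty,0)$. The fluid portion with label $\xi$ passes the point $z$ at time $\theta(\xi+z)$. For $U(z,\xi)=\Tm(z,\theta(\xi+z))$, equation \eqref{eq:memory} becomes $\partial_zU=A(z)U$, where
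\begin{equation}\label{eq:A}
\begin{aligned}
(A(z)U)(\xi)&=-a(z)w(\sigma)U(\xi)+\int_{-t_0}^\xi w(\sigma)w(\sigma')\,g(z,\Theta)\,U(\eta)\dd\eta,\\
\sigma&=\xi+z,\qquad\sigma'=\eta+z,\qquad\Theta=\theta(\sigma)-\theta(\sigma').
\end{aligned}
\end{equation}
Solutions are understood in this sense. Throughout, $d=\xi-\eta>0$. The ratio $\Theta/d$ lies between two positive constants.

Consider, on a bounded interval of labels, the operators
\[
(BU)(\xi)=\mu(\xi)U(\xi)+\int_{\eta<\xi}k(\xi,\eta)U(\eta)\dd\eta,\qquad
\|B\|=\|\mu\|_\infty+\|d^{1/2}k\|_\infty<\infty .
\]
They form an algebra with $\|BB'\|\le C\|B\|\|B'\|$, and restriction to a subinterval respects products. An operator determines its multiplier $\mu$ and its kernel $k$ almost everywhere. If $\mu=0$, it is identified with its kernel. Integrals with respect to $z$ are taken pointwise on multipliers and kernels.

In this algebra, Picard iteration gives the unique solution of
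\[
\partial_zG=A(z)G,\qquad G(0)=1 .
\]
It is invertible, with $\partial_zG^{-1}=-G^{-1}A$. On the labels $(-t_0,0)$, the operator $G(l)$ is $\Lambda_v$ with the known transport delay removed.

\subsection{Constant flow rate}

\begin{proposition}\label{prop:const}
At every constant velocity, and for experiments of any duration, the response of \eqref{eq:memory} depends only on $\int_0^la\dd z$ and $\int_0^lg(z,\cdot)\dd z$.
\end{proposition}

\begin{proof}
For constant $w$ all $A(z)$ are causal convolution operators. They commute, so $G(l)=\exp\int_0^lA(z)\dd z$.
\end{proof}

In particular, the sections of a pipe can be permuted without affecting any experiment at any constant flow rate. A defect cannot be located in this way.

\subsection{Variable flow rate}

\begin{theorem}\label{thm:main}
Let $v$ have a change of finite order at $t=0$. If two admissible walls $(a_1,g_1)$ and $(a_2,g_2)$ have the same response operator $\Lambda_v$, then
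\[
a_1(z)=a_2(z)\qquad\text{and}\qquad g_1(z,\tau)=g_2(z,\tau)\quad\text{for all }\tau>0
\]
at all but finitely many $z\in(0,l)$.
\end{theorem}

\begin{theorem}\label{thm:lumped}
Let $v$ change at $t=0$, not necessarily with finite order. Under the assumptions of Section~\ref{sec:lumpedmodel}, the response operator of \eqref{eq:lumped} determines $h_1$, $h_2$ and $h_3$ almost everywhere.
\end{theorem}

Both proofs begin with Titchmarsh's theorem \cite{Titchmarsh}: if the convolution of two functions in $L^1(0,l)$ vanishes on $(0,l)$, then they vanish almost everywhere on intervals $(0,l_1)$ and $(0,l_2)$, respectively, with $l_1+l_2\ge l$.

\begin{lemma}\label{lem:T}
Let $p\in L^\infty(\mathbb R)$ equal a constant $p_0$ on $(-\infty,0)$, but not almost everywhere on any interval $(0,\sigma)$. If $b\in L^1(0,l)$ and $\int_0^lb(z)p(\xi+z)\dd z=0$ for almost all $\xi\in(-t_0,0)$, then $b=0$.
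\end{lemma}

\begin{proof}
The labels $\xi<-l$ give $p_0\int_0^lb=0$. The remaining labels then show that the convolution of $b(l-\cdot)$ with $p-p_0$ vanishes on $(0,l)$. Titchmarsh's theorem applies with $l_2=0$.
\end{proof}

The multiplier of $G(l)$ is
\begin{equation}\label{eq:mult}
\mu(\xi)=\exp\Bigl(-\int_0^la(z)w(\xi+z)\dd z\Bigr).
\end{equation}
Hence two walls with the same response have $a_1=a_2$. Put
\[
Q=G_1G_2^{-1}-1,\qquad P=A_1-A_2,\qquad\cA X=A_1X-XA_2 .
\]
Then $P$ and $Q$ have no multiplier, and
\begin{equation}\label{eq:Qz}
\partial_zQ=\cA Q+P,\qquad Q(0)=Q(l)=0 .
\end{equation}
It remains to show that this overdetermined problem forces $P=0$.

\begin{proof}[Proof of Theorem~\ref{thm:lumped}]
Put $p=w\chi(1/w)$. For the model \eqref{eq:lumped}, the operator $A(z)$ has the multiplier $-h_1p(\sigma)$ and the bounded kernel
\[
h_1h_2\,p(\sigma)p(\sigma')\exp\Bigl(-\int_{\sigma'}^{\sigma}(h_2p+h_3w)\Bigr).
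\]
Each of $p$, $p^2$ and $p^2w$ is a strictly increasing function of $w$, so Lemma~\ref{lem:T} applies to all three. Let $(h_i)$ and $(\tilde h_i)$ have the same response. Formula \eqref{eq:mult}, with $h_1p$ in place of $aw$, gives $h_1=\tilde h_1$. Thus \eqref{eq:Qz} holds.

Suppose that $|P|\le Cd^j$ with $j=0$ or $j=1$. Picard iteration gives $|Q|\le Cd^j$, and therefore
\[
|\cA Q|\le Cd^j\bigl(|p(\sigma)-p(\sigma')|+d\bigr).
\]
Translation is continuous in $L^1$. So integration of \eqref{eq:Qz} shows that $d^{-j}\int_0^lP\dd z\to0$ as $d\to0$, outside a null set and uniformly in $\xi$. For $j=0$ this means
\[
\int_0^lh_1(h_2-\tilde h_2)(z)\,p(\xi+z)^2\dd z=0,
\]
so $h_2=\tilde h_2$. Now $P=-h_1h_2(h_3-\tilde h_3)p(\sigma)p(\sigma')\Theta+O(d^2)$. The case $j=1$ gives
\[
\int_0^lh_1h_2(h_3-\tilde h_3)(z)\,(p^2w)(\xi+z)\dd z=0,
\]
so $h_3=\tilde h_3$.
\end{proof}

\begin{remark*}
This proof uses only the expansion of the kernel at $\tau=0$. It cannot work for \eqref{eq:full}, because a buried layer contributes a term that is exponentially small as $\tau\to0$. The next section uses no such expansion.
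\end{remark*}

\section{Determination of the Memory Kernel}\label{sec:proof}

This section proves Theorem~\ref{thm:main}. Equation \eqref{eq:Qz} is differentiated along the diagonal, by $D=\partial_\xi+\partial_\eta$, until the onset of the flow change produces Dirac masses. These evaluate the difference of the two walls at two positions. All other terms turn out to be small in a weighted norm.

\subsection{Localization and difference inequality}

Let $z_0\in[0,l]$ be the smallest number such that $g_1=g_2$ for almost all $z\in(z_0,l)$, and suppose that $z_0>0$. By \eqref{eq:Qz}, $Q(z_0)=0$. Use $x=z_0-z$ as the axial variable and add $z_0$ to all labels. Then $\sigma=\xi-x$ and $\sigma'=\eta-x$. With $f=g_1-g_2$,
\begin{equation}\label{eq:Q}
\partial_xQ=-\cA Q-P,\qquad Q|_{x=0}=0,\qquad P=w(\sigma)w(\sigma')f(x,\Theta).
\end{equation}
Put $\gamma=w(0+)$ and $\beta=(w-1)^{(m)}(0+)\ne0$. Thus $\gamma=1$ for $m\ge1$, and $\gamma=1+\beta$ for $m=0$.

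Fix $0<\delta<\min\{1,z_0,t_0-l\}$ so small that both walls are Lipschitz for $0<x<\delta$ and $w\in C^{m+2}[0,\delta]$, with one-sided values at $0$. For $m=0$ require also that $w-1$ has no zero on $[0,\delta]$. From now on $0<x<\delta$, and all labels lie in $(-\delta,\delta)$.

Fluid with a label below $x$ reaches the point $x$ before the flow changes. On these labels $G_1$ and $G_2$ are convolution operators. Consequently,
\begin{equation}\label{eq:inv}
Q(x;\xi,\eta)\ \text{depends only on $x$ and $\xi-\eta$ for}\ \eta<\xi<x .
\end{equation}
This is the only information used about the upstream part of the pipe.

Let $H(x,\tau)=\int_0^\tau f(x,\cdot)$ and $F(x,\tau)=\int_0^\tau H(x,\cdot)$, and set $H=0$ for $x\le0$. For parameters $n\ge1$ and $L\ge1$ define $K=Ln$ and
\begin{gather*}
\tilde H(x,\tau)=e^{-Kx-n\tau}\tau^{-1/2}H(x,\tau),\qquad
N=e^{-n\delta/2}+\sup_{0<x<\delta,\ \tau>0}|\tilde H(x,\tau)|,\\
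E=Ne^{K\xi+nd},\qquad
\kappa=\begin{cases}\min\{d,1/K\},&m\ge1,\\ 1/K,&m=0.\end{cases}
\end{gather*}
Constants $C$ may depend on the walls, the flow and $\delta$. They never depend on $n$, $L$, the labels, or the smoothing parameter $\eps$ introduced below. Admissibility gives
\begin{equation}\label{eq:apriori}
|H(x,\tau)|\le C|\tau|^{1/2},\qquad\tau\in\Sigma,
\end{equation}
so $N$ is finite.

\begin{proposition}\label{prop:key}
There is $L_0$ such that for all $L\ge L_0$, $n\ge1$ and $\xi,d\in(0,\delta)$,
\begin{equation}\label{eq:key}
\bigl|H(\xi,d)-\gamma H(\xi-d,\theta(d))\bigr|\le Cn\kappa\,d^{1/2}E .
\end{equation}
\end{proposition}

The proof occupies Sections~\ref{sec:prep} to \ref{sec:limit}.

\subsection{Preparatory estimates}\label{sec:prep}

\subsubsection{Derivatives of the unknown}

By \eqref{eq:apriori}, $\tilde H(x,\cdot)$ is holomorphic and bounded by $C$ in $\Sigma$. On the positive axis it is bounded by $N$, and $N\ge e^{-n}$. The three-lines theorem in the variable $\log\tau$ gives
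\[
|\tilde H(x,\tau)|\le CN^{1-\vartheta}\le CNe^{n\vartheta},\qquad\vartheta=4|\arg\tau|/\pi .
\]
Hence $|\tilde H|\le CN$ on the disc of radius $\tau/(2n)$ about any $\tau>0$. For bounded $\tau>0$ and each fixed $i\ge0$, Cauchy's estimate yields
\begin{equation}\label{eq:cauchy}
|\partial_\tau^iH(x,\tau)|\le Cn^i\tau^{1/2-i}Ne^{Kx+n\tau}.
\end{equation}
So a derivative in $\tau$ costs a factor $n$, whereas an integration in $x$ will gain a factor $1/K$.

\subsubsection{Smoothing of the flow}

Let $\varphi\ge0$ be smooth, supported in $(0,\eps)$, and of integral one. Until Section~\ref{sec:limit}, $w$ is replaced by $w*\varphi$. The quantities $\theta$, $\Theta$, $A_1$, $A_2$ and $P$ are formed with this function, and $Q$ denotes the corresponding solution of the initial value problem \eqref{eq:Q}. The walls, $N$, $\beta$ and $\gamma$ are unchanged. Property \eqref{eq:inv} is not used until the smoothing is removed.

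On multipliers $D$ acts as $\partial_\xi$. It is the derivative with respect to a common translation of the labels and obeys the product rule. Since the coefficients of \eqref{eq:Q} now depend smoothly on such a translation, $D$ may be applied to $Q$ any number of times.

Still $w=1$ on $(-\infty,0]$. On $(-\infty,\delta)$,
\begin{equation}\label{eq:w}
|(w-1)^{(j)}(\sigma)|\le C\sigma_+^{m-j}\quad(0\le j\le m),\qquad w^{(m+1)}=\beta\varphi+q .
\end{equation}
Here $q$ vanishes on $(-\infty,0]$, and its supremum and total variation are at most $C$.

\subsubsection{Weighted bounds}

Fix a reference pair $\eta_*<\xi_*$ with $\xi_*>0$, and mark quantities evaluated at it by a star. All norms are taken on the label interval $[\eta_*,\xi_*]$. Put
\[
y=(\xi_*-x)_+,\qquad\omega(x)=E_*e^{-Ky/4}.
\]
The function $\omega$ is nondecreasing, and $\int_0^x\omega\le4\omega(x)/K$ for $x\le\xi_*$.

For labels in the reference interval, $\Theta\le d_*+Cy$. Choose $L_0\ge2C$ for this constant. For $x\le\xi_*$ this gives $Ne^{Kx+n\Theta}\le E_*e^{-Ky/2}$. Since $y^\nu e^{-Ky/4}\le Cn^{-\nu}$, \eqref{eq:cauchy} implies, for fixed $i,\nu\ge0$,
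\begin{equation}\label{eq:H}
y^\nu\,|\partial_\tau^iH(x,\Theta)|\le Cn^{i-\nu}d^{1/2-i}\omega(x),\qquad x\le\xi_* .
\end{equation}
For $j\ge1$, the function $\Theta_j=D^j\Theta=\int_{\sigma'}^\sigma w^{(j)}$ vanishes for $x\ge\xi$. By \eqref{eq:w},
\begin{equation}\label{eq:Theta}
\begin{gathered}
|\Theta_j|\le C\min\{d,y\}\,y^{m-j}\quad(1\le j\le m),\\
|\Theta_{m+1}|\le C,\qquad\int_0^\delta|\Theta_{m+1}|\dd x\le Cd .
\end{gathered}
\end{equation}

For an operator $B$ depending on $x$, put $\|B\|_x=\bigl\|\int_0^x|B(x')|\dd x'\bigr\|$, where $|B|$ takes the absolute value of the multiplier and of the kernel. Then $\|B\|_x\le\int_0^x\|B\|$. Both $\|BB'\|_x$ and $\|B'B\|_x$ are at most $C\|B\|_x\sup_{x'\le x}\|B'(x')\|$.

Let $\dot A_1,\dot A_2$ be formed like $A_1,A_2$, but from the $x$-derivatives of the two walls. Then
\begin{equation}\label{eq:dot}
(\partial_x+D)A_1=\dot A_1,\qquad(\partial_x+D)A_2=\dot A_2 .
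\end{equation}
Let $A$ be any of these four operators and $g$ the memory kernel from which it is formed. The kernel of $D^jA$ is a linear combination of terms
\begin{equation}\label{eq:terms}
w^{(j')}(\sigma)\,w^{(j'')}(\sigma')\,\partial_\tau^ig(x,\Theta)\,\Theta_{j_1}\cdots\Theta_{j_i},\qquad j'+j''+j_1+\dots+j_i=j,
\end{equation}
with $j_1,\dots,j_i\ge1$. Call a term \emph{ordinary} if $j',j'',j_1,\dots,j_i$ are all at most $m$. For $j\le m$ all terms are ordinary. For $j=m+1$ there are three exceptions, in which all derivatives fall on $w(\sigma)$, on $w(\sigma')$, or on a single $\Theta$. Since $|\partial_\tau^ig|\le C\tau^{-1/2-i}$, the bounds \eqref{eq:w} and \eqref{eq:Theta} give
\begin{equation}\label{eq:DA}
\|D^jA\|\le C\quad(0\le j\le m),\qquad\|D^{m+1}A\|_x\le C .
\end{equation}
Moreover, $D^jA$ vanishes on the labels below $x$ for every $j\ge1$.

By \eqref{eq:H}, $\|P\|\le Cn\omega$ for $x\le\xi_*$. Gronwall's lemma applied to \eqref{eq:Q} yields
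\begin{equation}\label{eq:Q0}
\|Q\|\le C\frac nK\,\omega,\qquad\|\partial_xQ\|\le Cn\omega,\qquad x\le\xi_* .
\end{equation}

\subsubsection{Integration in the labels}

Let $J$ be the operator with kernel $1$. Then $DJ=0$ and
\begin{gather}
PJ=w(\sigma)H(x,\Theta),\qquad JP=w(\sigma')H(x,\Theta),\qquad JPJ=F(x,\Theta),\label{eq:JP}\\
JA=\bigl(A-J(DA)\bigr)J,\qquad AJ=J\bigl(A+(DA)J\bigr).\label{eq:JA}
\end{gather}
Both identities in \eqref{eq:JA} state that $AJ-JA=J(DA)J$. This follows by integrating along lines parallel to the diagonal.

At fixed $x$, the multiplier and the kernel of $DA$ have $L^1$-norms at most $C$. Indeed, $\int|w'|\le C$, and $\int|\Theta_1|\dd\xi\le Cd$ at fixed $d$. Let $|Y|_*$ denote the supremum of a kernel $Y$ over the reference interval. It follows that the maps
\begin{equation}\label{eq:bounded}
Y\mapsto AY,\quad YA,\quad J(DA)Y,\quad Y(DA)J
\end{equation}
have norm at most $C$ with respect to $|\cdot|_*$.

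\subsection{Continuous onset of the flow change}

Let $m\ge1$. The notation $(D^j\cA)X=(D^jA_1)X-X(D^jA_2)$ is used, and likewise for $\dot\cA$.

\emph{Step 1: derivatives up to order $m+1$.} Let $x\le\xi_*$. The kernel $D^jP$ consists of the terms \eqref{eq:terms} with $g=f=\partial_\tau H$. An ordinary term with $i=0$ has norm at most $Cn\omega$. An ordinary term with $i\ge1$ contains, by \eqref{eq:Theta}, a factor $d^iy^\nu$ with $\nu=\sum_k(m-j_k)\ge im-j$. By \eqref{eq:H} its norm is at most $Cn^{i+1-\nu}\omega$, and
\[
i+1-\nu\le j+2-m-(i-1)(m-1)\le j+2-m .
\]
For $j=m+1$ these terms therefore contribute at most $Cn^3\omega/K$ to $\|\cdot\|_x$. The three exceptional terms contribute at most $Cn\omega$, $Cn\omega$ and $Cn^2\omega$. Hence
\[
\|D^jP\|\le Cn^2\omega\quad(j\le m),\qquad\|D^{m+1}P\|_x\le Cn^2\omega .
\]
Apply $D^j$ to \eqref{eq:Q}. Induction on $j$, \eqref{eq:DA} and Gronwall's lemma give
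\begin{equation}\label{eq:Qj}
\|D^jQ\|\le Cn\omega\quad(j\le m),\qquad\|D^{m+1}Q\|\le Cn^2\omega .
\end{equation}

\emph{Step 2: the highest derivative.} The next derivative of \eqref{eq:Q} contains $(D^{m+2}\cA)Q$, which has no bound uniform in $\eps$. It is removed by setting
\[
X=D^{m+2}Q-(D^{m+1}\cA)Q .
\]
By \eqref{eq:dot}, $\partial_xD^{m+1}\cA=D^{m+1}\dot\cA-D^{m+2}\cA$. Therefore $X|_{x=0}=0$ and
\begin{equation}\label{eq:X}
\partial_xX=-\cA X-D^{m+2}P-S,
\end{equation}
where
\begin{align*}
S={}&\sum_{j=1}^{m+1}\binom{m+2}{j}(D^j\cA)D^{m+2-j}Q\\
&+(D^{m+1}\dot\cA)Q+(D^{m+1}\cA)\partial_xQ+\cA\bigl((D^{m+1}\cA)Q\bigr).
\end{align*}
For $x\le\xi_*$, the summands with $j\le m$ have norm at most $Cn^2\omega$. Each other term is a product of one factor $D^{m+1}A$, of one of $DQ$, $Q$, $\partial_xQ$, and possibly of a bounded factor. So \eqref{eq:DA}, \eqref{eq:Q0} and \eqref{eq:Qj} yield $\|S\|_{\xi_*}\le CnE_*$.

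Furthermore, $S(x;\xi,\eta)=0$ for $x\ge\xi$. As the reference pair is arbitrary, $\int_0^\delta|S|\dd x\le Cnd^{-1/2}E$ at every pair of labels. Since
\[
\iint_{\eta<\eta'<\xi'<\xi}(\xi'-\eta')^{-1/2}e^{K\xi'}\dd\eta'\dd\xi'\le2\kappa d^{1/2}e^{K\xi},
\]
it follows that
\begin{equation}\label{eq:JSJ}
\int_0^\delta|JSJ|\dd x\le CZ,\qquad Z:=n\kappa d^{1/2}E .
\end{equation}

\emph{Step 3: the source.} By \eqref{eq:JP}, $J(D^{m+2}P)J=D^{m+2}[F(x,\Theta)]$. This is a linear combination of terms
\[
\partial_\tau^{i-1}H(x,\Theta)\,\Theta_{j_1}\cdots\Theta_{j_i},\qquad j_1+\dots+j_i=m+2,
\]
all of which vanish for $x\ge\xi$. To estimate them at a given pair, take this pair as the reference pair. The term with $i=1$ has coefficient one and equals
\[
\Phi+\bigl(q(\sigma)-q(\sigma')\bigr)H(x,\Theta),\qquad
\Phi:=\beta\bigl(\varphi(\sigma)-\gamma\varphi(\sigma')\bigr)H(x,\Theta),
\]
where $\gamma=1$ in the present case.

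Both $q(\sigma)-q(\sigma')$ and $\Theta_{m+1}$ are bounded and have $L^1$-norm at most $Cd$ in $x$. Their absolute values, integrated against $\omega$ over $(0,\xi)$, thus give at most $C\kappa E$. By \eqref{eq:H} and $|\Theta_1|\le Cd$, the term containing $q$ and the term $\partial_\tau H\,\Theta_1\Theta_{m+1}$ have $L^1$-norm at most $CZ$.

In every remaining term all $j_k\le m$. With $\nu=im-m-2\ge0$, such a term is bounded by
\[
Cn^{i-1-\nu}d^{1/2}\min\{d,y\}\,\omega,\qquad i-1-\nu=2-(i-1)(m-1)\le2 .
\]
As $\int_0^\xi\min\{d,y\}\,\omega\dd x\le C\kappa E/K$, its $L^1$-norm is also at most $CZ$.

\emph{Step 4: the homogeneous part.} Put $Y=JXJ$. By \eqref{eq:JA}, \eqref{eq:X}, \eqref{eq:JSJ} and Step 3,
\begin{equation}\label{eq:Y}
\partial_xY=-\cB Y-\Phi-\Psi,\qquad\int_0^\delta|\Psi|\dd x\le CZ,
\end{equation}
where $\cB Y=(A_1-J(DA_1))Y-Y(A_2+(DA_2)J)$. By \eqref{eq:bounded}, $|\cB Y|_*\le C|Y|_*$.

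On the reference interval $Z\le Z_*$, and $\Phi=0$ unless $\eta_*-\eps\le x\le\xi_*$. Hence \eqref{eq:H} and Gronwall's lemma give, for $0<x<\delta$,
\[
|Y(x)|_*\le CZ_*+Cd_*^{1/2}\omega(x)\,\mathbf 1_{\{x\ge\eta_*-\eps\}} .
\]
For $x>\xi_*$ this implies
\[
\int_0^x|\cB Y|_*\dd x'\le CZ_*+Cd_*^{1/2}E_*(\kappa_*+\eps+x-\xi_*).
\]
Integrate \eqref{eq:Y} at the reference pair and drop the stars. For $0<\xi<x$ the result is
\begin{equation}\label{eq:prelimit}
\Bigl|Y(x)+\int_0^x\Phi\dd x'\Bigr|\le Cnd^{1/2}E\,(\kappa+x-\xi)+o(1).
\end{equation}
Here $o(1)\to0$ as $\eps\to0$, for fixed $n$ and $L$ and locally uniformly in $d>0$. On the labels below $x$, one has $Y=D^{m+2}(JQJ)$.

\subsection{Velocity jump}

Let $m=0$ and $X=DQ$. Then
\[
\partial_xX=-\cA X-DP-S,\qquad S=(D\cA)Q .
\]
By \eqref{eq:DA} and \eqref{eq:Q0}, $\|S\|_{\xi_*}\le CnE_*/K$. Both $S$ and $DP$ vanish on the reference interval for $x\ge\xi_*$.

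Put $Y_1=XJ$ and $Y_2=JX$. By \eqref{eq:JA} and \eqref{eq:bounded},
\[
\partial_xY_1=-\cB_1Y_1-D(PJ)-SJ,\qquad\partial_xY_2=-\cB_2Y_2-D(JP)-JS,
\]
with $\cB_1,\cB_2$ bounded by $C$ for $|\cdot|_*$. The terms $SJ$ and $JS$ have $L^1$-norm at most $Cnd_*^{1/2}E_*/K$ in $x$. By \eqref{eq:JP}, \eqref{eq:H} and \eqref{eq:Theta}, the integrals of $|D(PJ)|$ and $|D(JP)|$ over $(0,x)$ are at most $Cnd_*^{1/2}\omega(x)$. Gronwall's lemma gives $|Y_k(x)|_*\le Cnd_*^{1/2}(\omega(x)+E_*/K)$. Thus, for $x>\xi_*$,
\[
\int_0^x|\cB_kY_k|_*\dd x'\le Cnd_*^{1/2}E_*\,(1/K+x-\xi_*),\qquad k=1,2 .
\]

Now form $Y=Y_1-\gamma Y_2=D(QJ-\gamma JQ)$. Its remaining source is
\begin{align*}
D(PJ-\gamma JP)={}&\Phi+\bigl(q(\sigma)-\gamma q(\sigma')\bigr)H(x,\Theta)\\
&+\bigl(w(\sigma)-\gamma w(\sigma')\bigr)\bigl(w(\sigma)-w(\sigma')\bigr)f(x,\Theta),
\end{align*}
with $\Phi$ defined as in Step 3. Consider the two brackets of the last term.
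\begin{itemize}
\item If $\sigma\le0$, the second bracket is zero.
\item If $\sigma'\le0$ and $\sigma\ge\eps$, the first bracket is $O(d)$.
\item If $\sigma'\ge\eps$, the second bracket is $O(d)$.
\end{itemize}
The other values of $x$ form a set of measure at most $2\eps$. By \eqref{eq:H}, the two terms following $\Phi$ therefore have $L^1$-norm at most $Cnd^{1/2}E/K+o(1)$. So \eqref{eq:prelimit} holds for $m=0$ as well.

\subsection{Removal of the smoothing}\label{sec:limit}

Fix $n$, $L$ and $x$, and let $\eps\to0$. The smoothed $w$ converges boundedly to the original one, except possibly at the origin. By dominated convergence in the Picard series, the smoothed $Q(x)$ converges in $L^1$ to the original $Q(x)$. By \eqref{eq:inv}, the original $JQJ$, $QJ$ and $JQ$ are annihilated by $D$ on $\{\eta<\xi<x\}$. Hence $Y(x)\to0$ on this set in the sense of distributions.

For $0<\xi<x$ and $\eta\ne0$ there is also the bounded convergence
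\[
\int_0^x\Phi\dd x'\longrightarrow\beta\bigl(H(\xi,d)-\gamma H(\eta,\theta(d))\bigr),
\]
because $\Theta=d$ at $x'=\xi$, and $\Theta=\theta(d)$ at $x'=\eta$. Testing \eqref{eq:prelimit} with smooth functions gives
\[
|\beta|\,\bigl|H(\xi,d)-\gamma H(\eta,\theta(d))\bigr|\le Cnd^{1/2}E\,(\kappa+x-\xi)
\]
almost everywhere. By continuity this holds for all $\eta\ne0$, and for $\eta=0$ as a limit from $\eta<0$. Letting $x\downarrow\xi$ proves Proposition~\ref{prop:key}.\qed

\subsection{Solution of the difference inequality}

It will be shown that there is $\rho<1$ such that, for all sufficiently large $L$ and $n$,
\begin{equation}\label{eq:absorb}
N\le(\rho+C/L)N+Ce^{-n\delta/2}.
\end{equation}
By \eqref{eq:apriori}, $|\tilde H(x,\tau)|\le Ce^{-n\delta/2}$ if $x\ge\delta/2$ or $\tau\ge\delta/2$. On the square $(0,\delta)^2$, inequality \eqref{eq:key} gives
\begin{equation}\label{eq:step}
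|\tilde H(\xi,d)|\le\gamma\Bigl(\frac{\theta(d)}d\Bigr)^{1/2}e^{-Kd+n(\theta(d)-d)}\,|\tilde H(\xi-d,\theta(d))|+Cn\kappa N .
\end{equation}

\emph{The case $m\ge1$.} Here $\gamma=1$ and $e^{-Cd}\le\theta(d)/d\le e^{Cd}$. For large $L$, the coefficient in \eqref{eq:step} is at most $e^{-Kd/2}$. Also $n\kappa\le C(1-e^{-Kd/2})/L$. Therefore
\[
|\tilde H(\xi,d)|\le\max\bigl\{|\tilde H(\xi-d,\theta(d))|,\ CN/L\bigr\}.
\]
Iterate the map $(\xi,d)\mapsto(\xi-d,\theta(d))$. As long as the iterates $(\xi_j,d_j)$ stay in the square, the steps taken add up to less than $\delta$, so $d_j\ge e^{-C\delta}d_0$. The square is thus left after finitely many steps. At that point either $\xi_j\le0$ and $\tilde H=0$, or $d_j\ge\delta$. This proves \eqref{eq:absorb} with $\rho=0$.

\emph{The case $m=0$, $\gamma<1$.} Here $\theta(d)\le d$, and \eqref{eq:step} gives \eqref{eq:absorb} with $\rho=\gamma$.

\emph{The case $m=0$, $\gamma>1$.} For large $L$, the coefficient in \eqref{eq:step} is at most $Ce^{-Kd/2}$. So there is a constant $C_0$ such that it is at most $1/2$ when $d\ge C_0/K$.

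For $\xi_0<\delta/2$ and $d_0<C_0/K$, iterate in the opposite direction:
\[
d_{j+1}=\theta^{-1}(d_j),\qquad\xi_{j+1}=\xi_j+d_{j+1}.
\]
Since $\min_{[0,\delta]}w>1$, the $d_j$ decrease geometrically for large $n$. The iterates then stay in the square, and $K\xi_j+nd_j\le K\xi_0+C$. By \eqref{eq:key},
\[
|H(\xi_j,d_j)|\le|H(\xi_{j+1},d_{j+1})|+CL^{-1}d_{j+1}^{1/2}Ne^{K\xi_0}.
\]
By \eqref{eq:apriori}, $H(\xi_j,d_j)\to0$. Summation gives $|\tilde H(\xi_0,d_0)|\le CN/L$. This proves \eqref{eq:absorb} with $\rho=1/2$.

Finally, fix $L$ so large that $\rho+C/L<1$. Then \eqref{eq:absorb} bounds $Ne^{n\delta/2}$ by a constant $C'$ independent of $n$. This means
\[
|H(x,\tau)|\le C'\tau^{1/2}e^{n(Lx+\tau-\delta/2)} .
\]
Letting $n\to\infty$ shows that $H(x,\tau)=0$ for $Lx+\tau<\delta/2$. As $H$ is holomorphic in $\tau$, it follows that $g_1=g_2$ for $0<x<\delta/(2L)$. This contradicts the choice of $z_0$. Hence $z_0=0$, and the two walls agree almost everywhere. By piecewise continuity they agree at all but finitely many points, which proves Theorem~\ref{thm:main}.\qed

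\section{Determination of the Physical Parameters}\label{sec:phys}

Fix $z$. Up to factors $2\pi$, the resistance and the heat capacity between the medium and the radius $r$ are
\[
\varrho=\frac1{\Rm\amw}+\int_{\Rm}^r\frac{\dd r'}{r'\lambda},\qquad\Gamma=\int_{\Rm}^rc\,r'\dd r' .
\]
The total resistance is $\varrho_\infty=\varrho(\Rw)+1/(\Rw\awa)$. Regard $\Gamma$ as a function of $\varrho$ and extend it by constants to $[0,\varrho_\infty]$. This function, together with its interval, is the \emph{structure function} of the cross section (cf.\ \cite{Szekely}).

Krein's uniqueness theorem \cite{KW} is used in the following form. For $s>0$ let $W\ne0$ solve
\begin{equation}\label{eq:string}
W''=s\,\Gamma'W\quad\text{on }(0,\varrho_\infty),\qquad W(\varrho_\infty)=0 .
\end{equation}
Then the function $s\mapsto-W(0)/W'(0)$ determines $\varrho_\infty$ and $\Gamma$.

\begin{corollary}\label{cor:layers}
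Let $v$ have a change of finite order at $t=0$. Two regular walls in \eqref{eq:full} have the same response operator $\Lambda_v$ if and only if their structure functions agree at all but finitely many $z$. If both walls are also layered, then at these $z$ they have the same $\amw$, $\awa$ and $\Rw$, and the same $\lambda(\cdot,z)$ and $c(\cdot,z)$ away from the interfaces.
\end{corollary}

\begin{proof}
Denote Laplace transforms in time by a hat. Write $\widehat T_{\mathrm w}$ as a function $W$ of $\varrho$. Continue it affinely on the two end intervals, with $W(0)=\widehat T_{\mathrm m}$ and $W(\varrho_\infty)=0$. The boundary conditions in \eqref{eq:full} say that $W'$ is continuous. So $W$ solves \eqref{eq:string}, and
\[
a(z)-\hat g(z,s)=-\frac{2}{c_{\mathrm m}\Rm^2}\,\frac{W'(0)}{W(0)} .
\]
Since $\hat g\to0$ as $s\to\infty$, the structure function determines $(a(z),g(z,\cdot))$. The converse is Krein's theorem. The first assertion now follows from Theorem~\ref{thm:main}.

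The two end intervals on which $\Gamma$ is constant have lengths $1/(\Rm\amw)$ and $1/(\Rw\awa)$. Between them, $\Gamma'=r^2\lambda c$ and $\mathrm dr/\mathrm d\varrho=r\lambda$. Inside each layer this gives
\[
\lambda=\frac{\Gamma''}{2\Gamma'},\qquad r=\Rm\exp\int_{1/(\Rm\amw)}^{\varrho}\lambda\dd\varrho',\qquad c=\frac{\Gamma'}{r^2\lambda}.
\]
These formulas determine $\lambda$ and $c$ as functions of $r$, the outer radius $\Rw$, and then $\awa$.
\end{proof}

The number of layers need not be known. For a wall that is not layered, the equivalence shows that the result is complete: no inlet--outlet experiment, with any flow, can reveal more than the structure functions.

\section{Conclusion and Further Work}

\subsection{Conclusion}

At constant flow rate the sections of a pipe commute, and only an axial average of the wall can be seen at the outlet. For the plug flow model with a piecewise Lipschitz wall and velocity-independent heat transfer, the response to one flow change of finite order determines the memory kernel along the whole pipe. It therefore also determines the interior medium temperatures and the response to every other flow. For layered walls all geometric and material parameters follow. For the lumped wall, an arbitrary departure from an initially constant flow is enough, and the heat transfer may follow a known sublinear law in the velocity.

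\subsection{Further work}

The results concern exact data. No stability estimate has been proved, and the resolution attainable for deep layers under noise remains to be quantified. It is also open whether Theorem~\ref{thm:main} extends to flow changes of infinite order and to velocity-dependent heat transfer. Both are covered here only for the lumped wall.

\appendix
\section{Admissibility of regular walls}\label{app}

For $s\ne0$ with $|\arg s|\le5\pi/6$, consider the symmetric bilinear form
\[
b_z(V,W)=\int_{\Rm}^{\Rw}(\lambda V'W'+s\,cVW)\,r\dd r+\Rm\amw(VW)(\Rm)+\Rw\awa(VW)(\Rw).
\]
Pull it back to $H^1(0,1)$ by $r_z$, and put $\|V\|_s^2=\|V\|_{H^1}^2+|s|\,\|V\|_{L^2}^2$. Regularity gives, uniformly in $s$ and for $z,z'$ in the same section,
\[
|b_z(V,\bar V)|\ge C^{-1}\|V\|_s^2,\qquad|(b_z-b_{z'})(V,W)|\le C|z-z'|\,\|V\|_s\|W\|_s .
\]
By the Lax--Milgram lemma there is a unique $V_z$ with $b_z(V_z,W)=W(0)$ for all $W$, and it is holomorphic in $s$. The weak form of the wall equation shows that
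\[
\hat g(z,s)=a(z)\Rm\amw(z)\,V_z(0).
\]
The trace inequality $|W(0)|^2\le C\|W\|_{L^2}\|W\|_{H^1}\le C|s|^{-1/2}\|W\|_s^2$ implies $\|V_z\|_s\le C|s|^{-1/4}$. By symmetry, $V_z(0)-V_{z'}(0)=(b_{z'}-b_z)(V_z,V_{z'})$. Hence
\[
|\hat g(z,s)|\le C|s|^{-1/2},\qquad|\hat g(z,s)-\hat g(z',s)|\le C|z-z'|\,|s|^{-1/2}.
\]
Invert the Laplace transform along the rays $\arg s=\pm5\pi/6$. On these rays $\operatorname{Re}(s\tau)\le-|s\tau|\sin(\pi/12)$ for $\tau\in\Sigma$. Thus $g(z,\cdot)$ is holomorphic in $\Sigma$, and the last two bounds hold for $g$ with $|\tau|^{-1/2}$ in place of $|s|^{-1/2}$. This is admissibility.

\end{document}
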